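\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cost}{cost}

\title{The Optimal Number of Selected Landmark Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fast landmark subspace clustering uses a kernel that is an average over $l$-dimensional subspaces of $\R^d$, and replaces this average by one over $D$ landmark subspaces. Random landmarks give an error of order $D^{-1/2}$. We determine how much can be gained by selecting the landmarks instead. For every fixed $l\ge2$ and all $d>l$, the number of landmarks from the support of the averaging measure that is needed for uniform error $\epsilon$, in the worst case over measures and bandwidths, is
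\[
\Theta_l\big(\min\{\epsilon^{-2},\ d^{1/(l+1)}\epsilon^{-2l/(l+1)}\}\big).
\]
The upper bound is an existence result and uses equal weights. The lower bound allows arbitrary real weights and uses a bandwidth that shrinks with $\epsilon$. For fixed $d$, it holds up to a logarithmic factor even for landmarks placed anywhere in the Grassmannian, with weights in $[-1,1]$.
\end{abstract}

\maketitle

\section{Introduction}

Landmark methods replace a large kernel matrix by a product of two thin matrices. Wang and Lerman~\cite{WL} brought this idea to subspace clustering. Their kernel gives a high score to two points that are close to a common $l$-dimensional subspace of $\R^d$, and averages this score over a measure $\mu$ on the Grassmannian. Their fast landmark subspace (FLS) algorithm keeps $D$ terms of the average, and its spectral step takes time proportional to $D$.

Their analysis draws the landmarks independently from $\mu$ and reaches uniform error $\epsilon$ with $D=O(\epsilon^{-2}\log(1/\epsilon))$, where the constant depends on $d$ and on the bandwidth $\sigma$. By the central limit theorem, independent draws cannot improve the exponent $2$. We ask what the best choice of landmarks can do. Since separating nearby subspaces calls for a small bandwidth, we look for bounds that hold for every $\sigma$.

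\subsection{Related Works}

The uniform bound in~\cite{WL} extends that of Rahimi and Recht~\cite{RR} for Fourier features, which was sharpened in~\cite{SS}. Quadrature rules can be much more accurate than random features~\cite{DDR,CLM}. Their guarantees rely on smoothness of the features, which deteriorates as $\sigma\to0$.

Bounds that are free of the bandwidth are known for coresets of Gaussian kernel density estimates, where the landmarks are points. Phillips and Tai~\cite{PT} proved an upper bound $O(\epsilon^{-1}\sqrt{d\log(1/\epsilon)})$ and a lower bound $\Omega(\min\{\sqrt d/\epsilon,\epsilon^{-2}\})$. See~\cite{KL,Tai,BR} for refinements. These upper bounds rest on one bounded Hilbert space factorization of the Gaussian kernel. Our lower bound shows that their rate fails for subspaces.

The best earlier bound that we know to apply to the subspace kernel uniformly in $\sigma$ comes from geometric discrepancy. The level sets of the integrand form a semialgebraic family with $O(d)$ parameters. The level set reduction of~\cite{JKPV} and Matou\v sek's theorem~\cite{Mat} therefore give $D=O_d(\epsilon^{-2+c/d})$ for an absolute $c>0$. The gain in the exponent vanishes as $d$ grows.

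When $d=l+1$, the diagonal of the kernel is an average of ridge functions. In this case our exponent is the one known for half-spaces in $\R^l$~\cite{Alex,Mat} and for shallow threshold networks~\cite{MSX,Sie}. Our example combines nearly orthogonal ridge functions, as used in~\cite{SX}, with the simplex construction of~\cite{PT}. The upper bound uses several classical tools: maximal determinant bases~\cite{AK}, sample compression~\cite{LW}, the perceptron~\cite{Nov}, counts of shallow configurations in the spirit of~\cite{CS}, and partial colorings~\cite{Gia}.

\subsection{Contributions of This Paper}

For each fixed $l\ge2$ we find the worst-case number of landmarks selected from $\supp\mu$, as a function of both $\epsilon$ and $d$, up to a constant factor. For planes it is $\min\{\epsilon^{-2},d^{1/3}\epsilon^{-4/3}\}$. For fixed $d$ the exponent of $1/\epsilon$ is $2l/(l+1)$, so it is set by the dimension of the subspaces and not by the ambient dimension. Selection improves on the rate $D^{-1/2}$ in the worst case exactly when $D\gg d$. We also show that, for fixed $d$ and weights in $[-1,1]$, landmarks outside $\supp\mu$ cannot improve the exponent. Finally, the upper bound lowers the number of landmarks in the eigenvector guarantee of~\cite{WL}, under a positive lower bound on the kernel and a spectral gap.

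\subsection{Organization of This Paper}

Section~\ref{sec:kernel} defines the kernels and states the results. Section~\ref{sec:example} describes the example behind the lower bounds. Section~\ref{sec:theory} develops the upper bound. The longer proofs are in the appendices.

\section{Kernels}\label{sec:kernel}

\subsection{Subspace Kernels}

Throughout, $2\le l<d$. The letters $c,C$ denote positive constants that depend only on $l$ and may change from line to line. Let $\G(d,l)$ be the set of $l$-dimensional linear subspaces of $\R^d$. For $\sigma>0$, a unit vector $x$ and $L\in\G(d,l)$, put
\[
f(x,L)=\exp(-\dist(x,L)^2/\sigma^2).
\]
For a finite signed measure $\nu$ on $\G(d,l)$, put
\[
k_\nu(x_1,x_2)=\int f(x_1,L)f(x_2,L)\,d\nu(L),\qquad
\|\nu\|_\sigma=\sup_{x_1,x_2\in\Sb^{d-1}}|k_\nu(x_1,x_2)|.
\]
The subspace kernel of~\cite{WL} is $k_\mu$ for a probability measure $\mu$. Its approximation by landmarks $L_1,\dots,L_D$ is $k_{\hat\mu}$, where $\hat\mu=\frac1D\sum_i\delta_{L_i}$.

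\subsection{Optimal Approximation}

Define
\[
R(D)=D^{-1/2}\min\{1,(d/D)^{1/(2l)}\}.
\]

\begin{theorem}\label{thm:main}
Let $2\le l<d$ and let $D\ge1$ be an integer.
\begin{enumerate}
\item[(a)] For every $\sigma>0$ and every probability measure $\mu$ on $\G(d,l)$, there are $L_1,\dots,L_D\in\supp\mu$, not necessarily distinct, with $\|\mu-\hat\mu\|_\sigma\le CR(D)$.
\item[(b)] For every $0<\sigma\le c/D$ there is a probability measure $\mu$, uniform on at most $3D$ subspaces, such that $\|\mu-\nu\|_\sigma\ge cR(D)$ for every signed measure $\nu$ carried by at most $D$ points of $\supp\mu$.
\end{enumerate}
\end{theorem}

Hence, for $0<\epsilon<1$, the worst-case number of selected landmarks is of order
\[
D(\epsilon)=\min\{\epsilon^{-2},\ d^{1/(l+1)}\epsilon^{-2l/(l+1)}\}.
\]
In fixed dimension, the restriction to $\supp\mu$ costs at most a logarithm.

\begin{theorem}\label{thm:free}
Let $2\le l<d$. There is $c_d>0$ such that for every $D\ge1$ there are $\sigma>0$ and a probability measure $\mu$ with
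\[
\|\mu-\nu\|_\sigma\ge c_d\,(D\log 2D)^{-1/2-1/(2l)}
\]
for all $\nu=\sum_{i=1}^Dw_i\delta_{L_i}$ with $L_i\in\G(d,l)$ and $|w_i|\le1$.
\end{theorem}

\section{A Hard Family of Subspaces}\label{sec:example}

We construct subspaces whose contributions to the kernel cannot cancel each other. The starting point is a family of about $\tau^l$ slabs of unit width in $\R^l$. They have about $\tau^{l-1}$ separated directions and $\tau$ positions in each direction.

\begin{lemma}\label{lm:slabs}
For every integer $N\ge1$ there are $1\le\tau\le CN^{1/l}$ and affine hyperplanes $\Pi_1,\dots,\Pi_N\subset\R^l$, within distance $\tau$ of the origin, with the following property. For all vectors $w_1,\dots,w_N$ in any Euclidean space, the function $W(y)=\sum_iw_ie^{-\dist(y,\Pi_i)^2}$ satisfies
\[
\sup_{y\in\R^l}\frac{|W(y)|}{1+|y|^2/\tau^2}\ge c\tau^{-1/2}\Big(\sum_i|w_i|^2\Big)^{1/2}.
\]
\end{lemma}

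We translate copies of this family along orthonormal vectors in the unused coordinates. A single point can then detect the Euclidean norm of the errors of all the copies, which produces the dependence on $d$. Finally we shrink the configuration and place it near a pole of the sphere.

\begin{lemma}\label{lm:family}
For every $D\ge1$ and $0<\sigma\le c/D$ there are $2D\le n\le3D$ and $E_1,\dots,E_n\in\G(d,l)$ such that
\[
\Big\|\sum_iw_i\delta_{E_i}\Big\|_\sigma\ge c\sqrt D\,R(D)\,|w|\qquad\text{for all }w\in\R^n.
\]
\end{lemma}

The inequality forces the $E_i$ to be distinct. Let $\mu$ be uniform on them. If $\nu$ uses at most $D$ of them, then at least $n/2$ coefficients of $\mu-\nu$ equal $1/n$. The coefficient vector thus has norm at least $(6D)^{-1/2}$, and Theorem~\ref{thm:main}(b) follows. Theorem~\ref{thm:free} follows from the same lemma by a counting argument (Appendix~\ref{app:free}).

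\section{Theoretical Analysis}\label{sec:theory}

We derive Theorem~\ref{thm:main}(a) from a small ball estimate for a Gaussian process. Fix $\sigma>0$, and let $Q_L$ be the orthogonal projection onto $L^\perp$. A \emph{query} is a pair $x=(x_1,x_2)$ of unit vectors. Write
\[
q_x(L)=\frac{|Q_Lx_1|^2+|Q_Lx_2|^2}{\sigma^2},\qquad F_x=e^{-q_x},\qquad N_t(x)=\{L:q_x(L)\le t\},
\]
so that $k_\nu(x)=\int F_x\,d\nu$.

In Sections~\ref{sub:comp} and~\ref{sub:ball}, $\mu$ is the empirical measure of an arbitrary list $E_1,\dots,E_n\in\G(d,l)$. For a standard Gaussian vector $g\in\R^n$, put
\[
Z(F)=n^{-1/2}\sum_{i=1}^n g_iF(E_i).
\]
Its variance is $\int F^2d\mu$. The \emph{cost} of a condition on $g$ is minus the logarithm of its probability. We use the following facts about centered Gaussian measures $\gamma$ and closed convex sets $K,K'$.
\begin{itemize}
\item If $K,K'$ are symmetric, then $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ (Royen~\cite{Roy}). Hence cost is countably subadditive on symmetric convex conditions.
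\item For $0<\theta<1$, $\gamma(\theta K+(1-\theta)K')\ge\gamma(K)^\theta\gamma(K')^{1-\theta}$ (Pr\'ekopa~\cite{Pre}).
\item If $K$ is symmetric, increasing the covariance does not increase $\gamma(K)$ (Anderson's inequality).
\end{itemize}
We also use two facts about centered Gaussian processes~\cite{LT}. Increasing the variances of all increments does not decrease the expected supremum (Sudakov--Fernique). If all variances are at most $v$, then the supremum of the absolute value exceeds its mean by more than $\lambda\sqrt v$ with probability at most $e^{-\lambda^2/2}$ (Gaussian concentration).

\subsection{Compression of Nearby Subspaces}\label{sub:comp}

The exponent comes from a Helly-type property: up to a constant factor in the distance, the subspaces near a query are described by $l$ of them. The first confines the query to $l$ long directions. One of these is the direction of the query itself, and $l-1$ further subspaces control the others.

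Put $\Lambda=18l^2(l+2)$. For $t\ge1$ and a tuple $T=(L_1,\dots,L_l)$, define
\[
\Gamma=t\sigma^2I+\sum_{i=1}^lQ_{L_i},\qquad [T]_t=\{L\in\G(d,l):Q_L\preceq18l^2\,\Gamma\}.
\]

\begin{lemma}\label{lm:closure}
Let $t\ge1$.
\begin{enumerate}
\item[(i)] If $T\subset N_t(x)$, then $T\subset[T]_t\subset N_{\Lambda t}(x)$.
\item[(ii)] If $S\subset N_t(x)$ is finite and $L_1\in S$, then some $T\in S^l$ with first member $L_1$ satisfies $S\subset[T]_t$.
\item[(iii)] Given $T$ and $t$, there are vectors $u_x\in\R^{2d}$ and symmetric matrices $A_L$ such that, whenever $T\subset N_t(x)$ and $L\in[T]_t$,
\[
q_x(L)=|u_x|^2-\langle A_Lu_x,u_x\rangle,
\]
with $|u_x|^2\le\Lambda t$, $\|A_L\|_2\le1$ and $\operatorname{rank}A_L\le2l(l+1)$.
\end{enumerate}
\end{lemma}

The factor $\Lambda$ in (i) can be reduced by using more subspaces. A \emph{word} over a set $\Omega\subset\G(d,l)$ is a finite sequence in which each letter is either a blank or an element of $\Omega$ with a sign. We regard tuples as words with positive signs.

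\begin{lemma}\label{lm:perceptron}
Let $t\ge1$ and $0<\eta\le1$. There are an integer $s\le Ct^2/\eta^2$ and a map from words of length $s$ to sets $H\subset\G(d,l)$ with the following property. For every query $x$, every $0\le a\le t-\eta$ and every finite $S\subset\G(d,l)$, some word over $S\cap N_{\Lambda t}(x)$ gives a set $H$ with
\[
S\cap N_a(x)\subset H,\qquad S\cap H\subset N_{a+\eta}(x).
\]
Moreover, either $H=\emptyset$, or the first $l$ letters form a tuple $T\subset N_t(x)$ with $H\subset[T]_t$.
\end{lemma}

The next lemma is the usual sample compression bound, localized to a set of small measure.

\begin{lemma}\label{lm:sample}
Let $\mu(\Omega)\le p$, and fix a map from words of length $s\geq 1$ over $\Omega$ to sets. Let $S$ consist of $M$ independent draws from $\mu$. Suppose that a word over $S\cap\Omega$ is chosen, depending on $S$, so that its set $\EE$ is disjoint from $S$. Then
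\[
\E\mu(\EE)\le\frac{Cs\log(2s+Mp)}{M}.
\]
\end{lemma}

\subsection{A Small Ball Estimate}\label{sub:ball}

Lemma~\ref{lm:closure}(iii) gives two estimates on each set $[T]_t$. The first is the only place where $d$ enters the upper bound.

\begin{lemma}\label{lm:local}
Let $t\ge1$ and $H\subset[T]_t$. The suprema below are over the queries with $T\subset N_t(x)$.
\begin{enumerate}
\item[(i)] For $\epsilon>0$,
\[
\cost\Big\{\sup_x|Z(F_x1_H)|\le\epsilon\Big\}\le1+Cd\,t^{l^2+l+1}\mu(H)/\epsilon^2.
\]
\item[(ii)] If $\phi:\R\to[0,1]$ is $1$-Lipschitz and $\lambda\ge2$, then
\[
\cost\Big\{\sup_x|Z(\phi(q_x)1_H)|\le(Ct+\lambda)\sqrt{\mu(H)}\Big\}\le2e^{-\lambda^2/2}.
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:ball}
For every integer $m\ge1$,
\[
\cost\Big\{\sup_x|Z(F_x)|\le Cm^{-1/2}\Big\}\le Cdm^l,
\]
where the supremum is over all queries. For $m=1$ the factor $d$ can be omitted.
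\end{theorem}

The proof is in Appendix~\ref{app:ball}. In outline, a sample of size about $m$ generates about $m^l$ sets $[T]_t$. For each query, one of them captures all but about $1/m$ of the nearby mass. We apply Lemma~\ref{lm:local}(i) to the captured part and Lemma~\ref{lm:local}(ii) to the rest. Requiring one sample to serve all queries would lose a logarithm. Instead, we let the bound for each query depend on the sample and then average the bounds, which log-concavity allows.

\subsection{Uniform Approximation}

We now prove Theorem~\ref{thm:main}(a) by partial coloring and halving. Put $\Delta(n)=nR(n)$. Since $l\ge2$, we have $\Delta(\theta n)\le\theta^{1/4}\Delta(n)$ for $\theta\le1$. We claim that every list $E_1,\dots,E_n$ admits signs $\chi_i\in\{\pm1\}$ with
\begin{equation}\label{eq:disc}
\Big|\sum_i\chi_i\Big|+\sup_x\Big|\sum_i\chi_iF_x(E_i)\Big|\le C\Delta(n).
\end{equation}
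This is trivial for $n\le C$. Otherwise, add the condition $|Z(1)|\le m^{-1/2}$, of cost at most $Cm$, to that of Theorem~\ref{thm:ball}. We can choose $m\ge c\max\{1,(n/d)^{1/l}\}$ so that the total cost is at most $n/8$. Thus the symmetric convex set $K$ of real vectors satisfying~\eqref{eq:disc} has standard Gaussian measure $\gamma(K)\ge e^{-n/8}$.

By symmetry, $\gamma(K+\chi/2)\ge e^{-n/8}\gamma(K)$ for each $\chi\in\{\pm1\}^n$. So some point lies in at least $2^ne^{-n/4}>e^{n/3}$ of these translates. A Hamming ball of radius $n/10$ has at most $e^{n/3}$ points. Hence there are $\chi,\chi'$ that differ in more than $n/10$ places and satisfy $(\chi-\chi')/2\in2K$. We fix the nonzero entries of this vector as signs and repeat on the remaining indices. The errors add up to at most $C\sum_{i\ge0}0.9^{i/4}\Delta(n)$, which proves~\eqref{eq:disc}.

If $n$ is even, changing at most $C\Delta(n)$ signs makes $\sum_i\chi_i=0$. Keeping the positive half of the list then changes its empirical measure by at most $CR(n)$ in $\|\cdot\|_\sigma$.

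Now let $\mu$ be any probability measure. The functions $F_x$ are equicontinuous on the compact set $\G(d,l)$. So for large $J$, some list of $2^JD$ points of $\supp\mu$ has empirical measure within $R(D)$ of $\mu$. Halving it $J$ times adds an error of at most $C\sum_{j\ge1}R(2^jD)\le CR(D)$. This proves Theorem~\ref{thm:main}(a).

\subsection{Convergence of Eigenvectors}

For a dataset $\{x_i\}$, let $\mb L$ be the normalized kernel matrix, with entries $W_{ij}/\sqrt{d_id_j}$, where $W_{ij}=k_\mu(x_i,x_j)$ and $d_i=\sum_jW_{ij}$. Define $\hat{\mb L}$ in the same way from $\hat\mu$.

\begin{corollary}
Suppose that $k_\mu\ge\kappa>0$ on $\MM\times\MM$, where $\MM\subset\Sb^{d-1}$, and let $0<\delta\le1/2$. There is a list of at most $C\,D(\kappa\delta)$ landmarks in $\supp\mu$ such that $\|\hat{\mb L}-\mb L\|_2\le4\delta$ for every finite dataset in $\MM$. If a simple eigenvalue of $\mb L$ is at distance $\rho$ from the rest of the spectrum, then the corresponding unit eigenvectors satisfy $\|\hat{\mb v}-\mb v\|_2\le12\delta/\rho$ after a choice of sign.
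\end{corollary}

\begin{proof}
Choose landmarks with $\|\mu-\hat\mu\|_\sigma\le\kappa\delta$. All $W_{ij}$ and $d_i$ change by factors in $[1-\delta,1+\delta]$, so $|\hat{\mb L}_{ij}-\mb L_{ij}|\le4\delta\mb L_{ij}$. The matrix $\mb L$ has nonnegative entries and norm $1$, which gives the first claim. The second follows from the Davis--Kahan bound $\|\hat{\mb v}-\mb v\|_2\le2^{3/2}\|\hat{\mb L}-\mb L\|_2/\rho$ of~\cite{YWS}.
\end{proof}

\section{Conclusion}

For fixed $2\le l<d$, selecting the landmarks reduces their number from order $\epsilon^{-2}$ to order $\epsilon^{-2l/(l+1)}$, uniformly in the bandwidth. Neither this order nor the dependence on $d$ in $D(\epsilon)$ can be improved for landmarks in $\supp\mu$. We have not optimized the dependence on $l$ or given a fast selection algorithm. The lower bounds concern uniform approximation of the kernel at small bandwidths, and we do not claim that the eigenvector bound is sharp.

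\appendix

\section{Proof of Lemma~\ref{lm:slabs}}

For an integer $\tau\ge1$, choose a set $\Theta$ of at least $c\tau^{l-1}$ unit vectors in $\R^l$ whose lines make pairwise angles at least $1/\tau$. We prove the inequality for the hyperplanes $\{y:\langle\theta,y\rangle=b\}$ with $\theta\in\Theta$ and $b\in\{1,\dots,\tau\}$. The lemma then follows by taking the least $\tau$ with $c\tau^l\ge N$ and keeping $N$ of the hyperplanes.

We construct a biorthogonal system. Let $\varphi(s)=e^{-s^2}$. Choose $\omega\in C_c^\infty((4,20))$ with $\sum_{j\in\mathbb Z}\omega(\xi+2\pi j)=1$, and define a Schwartz function $\psi$ by $\hat\psi=\omega/\hat\varphi$. For integers $b,b'$,
\[
\int\psi(s-b)\varphi(s-b')\,ds=\frac1{2\pi}\int\omega(\xi)e^{i(b'-b)\xi}\,d\xi=\delta_{bb'}.
\]
Let $\chi$ be a radial Schwartz function on $\R^{l-1}$ with integral $1$ and with Fourier transform supported in the unit ball. Writing $y=s\theta+y'$ with $y'\perp\theta$, put
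\[
g_{\theta,b}(y)=\psi(s-b)\,\tau^{1-l}\chi(y'/\tau).
\]
The support of $\hat g_{\theta,b}$ avoids the origin and lies within angle $1/(4\tau)$ of $\theta$. The Fourier transform of $\varphi(\langle\theta',\cdot\rangle-b')$ is carried by the line $\R\theta'$. Therefore
\[
\int g_{\theta,b}(y)\,\varphi(\langle\theta',y\rangle-b')\,dy=\delta_{\theta\theta'}\delta_{bb'}.
\]
Put $g_\theta=\sum_bw_{\theta,b}g_{\theta,b}$, $g=\sum_\theta g_\theta$, $|w|^2=\sum|w_{\theta,b}|^2$ and $P(y)=1+|y|^2/\tau^2$. Then
\begin{equation}\label{eq:dual}
|w|^2=\int W\cdot g\le\sup\frac{|W|}{P}\int P|g|.
\end{equation}

Since $|b|\le\tau$, we have $P(y)\le C(1+(s-b)^2)(1+|y'|^2/\tau^2)$. The decay of $\psi$ and $\chi$ gives
\[
P^{l+1}|g_\theta|\le C\tau^{1-l}(1+|y'|/\tau)^{-l}\sum_b\frac{|w_{\theta,b}|}{1+(s-b)^2},
\]
and so $\|P^{l+1}g_\theta\|_2^2\le C\tau^{1-l}\sum_b|w_{\theta,b}|^2$. Multiplication by a polynomial does not enlarge Fourier supports, so the functions $P^{l+1}g_\theta$ are mutually orthogonal. Hence
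\[
\int P|g|\le\|P^{-l}\|_2\,\|P^{l+1}g\|_2\le C\tau^{l/2}\tau^{(1-l)/2}|w|=C\tau^{1/2}|w|.
\]
Together with~\eqref{eq:dual}, this proves the lemma. \qed

\section{Proof of Lemma~\ref{lm:family}}

Let $m=\min\{D,\max\{1,d-l-1\}\}$, so that $m\ge c\min\{D,d\}$. Put $N=\lceil2D/m\rceil$ and $n=Nm\in[2D,3D]$. Take $\tau$ and $\Pi_1,\dots,\Pi_N$ from Lemma~\ref{lm:slabs}. Then $\tau^{-1/2}\ge c\sqrt D\,R(D)$ and $\tau\le C\sqrt D$. Let $P(y)=1+|y|^2/\tau^2$ and $w\ne0$.

\emph{An affine configuration.} Suppose first that $d\ge l+2$. In $\R^{d-1}=\R^l\times\R^{d-l-1}$ consider the $n$ flats $\Pi_{i,a}=\Pi_i\times\{e_a\}$, where $e_1,\dots,e_m$ are coordinate vectors. Index $w$ by $(i,a)$, and define $W:\R^l\to\R^m$ by $W_a(y)=\sum_iw_{i,a}e^{-\dist(y,\Pi_i)^2}$. For a unit vector $z\in\R^m$,
\[
V(y,z):=\sum_{i,a}w_{i,a}e^{-\dist((y,z),\Pi_{i,a})^2}=e^{-2}\sum_aW_a(y)e^{2z_a}.
\]
Choose $y$ with $|W(y)|\ge c\tau^{-1/2}P(y)|w|$, and let $z=W(y)/|W(y)|$. Then
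\[
V(y,z)-V(y,-z)=2e^{-2}\sum_aW_a(y)\sinh(2z_a)\ge4e^{-2}|W(y)|.
\]
So there is $p\in\R^{d-1}$ with
\begin{equation}\label{eq:affine}
|p|^2\le|y|^2+1,\qquad |V(p)|\ge c\tau^{-1/2}P(y)|w|.
\end{equation}
If $d=l+1$, we use the hyperplanes $\Pi_i$ themselves, and~\eqref{eq:affine} holds with $V=W$ and $p=y$.

\emph{Passing to the sphere.} Put $h=\sigma/\sqrt2$. Write each flat as $\Pi=b+Y$, where $Y$ is a linear subspace of dimension $l-1$ and $b\perp Y$. Then $|b|^2\le\tau^2+1$. Define
\[
E=(\{0\}\times Y)\oplus\R(1,hb)\in\G(d,l),\qquad x=\frac{(1,hp)}{\sqrt{1+h^2|p|^2}}.
\]
Let $v$ be the component of $p-b$ orthogonal to $Y$, so that $|v|=\dist(p,\Pi)$. Then
\[
\dist(x,E)^2=\frac{h^2}{1+h^2|p|^2}\Big(|v|^2-\frac{h^2\langle v,b\rangle^2}{1+h^2|b|^2}\Big)=\vartheta h^2|v|^2,
\]
where $0<\vartheta\le1$ and $1-\vartheta\le h^2(|p|^2+|b|^2)$. For $0\le a\le1$ we have $0\le a^\vartheta-a\le1-\vartheta$. Hence
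\[
\big|f(x,E)^2-e^{-\dist(p,\Pi)^2}\big|\le2\sigma^2\tau^2P(y).
\]
So the kernel of $\sum_iw_i\delta_{E_i}$ at $(x,x)$ differs from $V(p)$ by at most $2\sqrt n\,\sigma^2\tau^2P(y)|w|$. Since $\sqrt n\,\tau^{5/2}\le CD^{7/4}$, this is at most half of the bound in~\eqref{eq:affine} when $\sigma\le c/D$. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

Let $D'=\lceil C_dD\log2D\rceil$, where $C_d$ is large in terms of $d$. Apply Lemma~\ref{lm:family} with $D'$ and $\sigma=c/D'$. A greedy choice gives at least
\[
\binom{n}{\lfloor n/2\rfloor}e^{-n/3}\ge e^{n/4}
\]
subsets of $\{E_1,\dots,E_n\}$ of size $\lfloor n/2\rfloor$ whose pairwise symmetric differences have size at least $n/10$. By the lemma, their uniform measures are $4\eta$-separated in $\|\cdot\|_\sigma$, where $\eta=cR(D')\ge c/D'$.

Each $F_x(L)$ is a $2\sigma^{-2}$-Lipschitz function of $Q_L$ in the operator norm. Taking nets for the $D$ projections and the $D$ weights, we get an $\eta$-net of the admissible measures $\nu$ of size at most $(2D')^{Cd^2D}$. This is less than $e^{n/4}$ if $C_d$ is large. Each point of the net is at distance less than $2\eta$ from at most one of the separated measures. So one of these measures is at distance at least $\eta$ from every admissible $\nu$. Finally, $\eta\ge c(D')^{-1/2-1/(2l)}$. \qed

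\section{Proof of Lemma~\ref{lm:closure}}

(i) The first inclusion follows from $Q_{L_i}\preceq\Gamma$. The second follows from
\begin{equation}\label{eq:gamma}
\sigma^{-2}\big(\langle\Gamma x_1,x_1\rangle+\langle\Gamma x_2,x_2\rangle\big)=2t+\sum_iq_x(L_i)\le(l+2)t.
\end{equation}

(ii) Put $\kappa=\sigma\sqrt t$. If $\kappa\ge1/2$, then $Q_L\preceq I\preceq4\Gamma$ and any $T$ works. Otherwise, let $y$ be the projection of $x_1$ onto $L_1$. Then $|y|\ge1/2$, and $|Q_Ly|\le2\kappa$ for $L\in S$. So $e=y/|y|$ satisfies $|Q_Le|\le4\kappa$ for all $L\in S$.

Let $P$ be the projection onto the $(l-1)$-dimensional space $L_1\cap e^\perp$. From the compact set $\{PQ_Lv:L\in S,\ |v|\le1\}$, choose a basis of its span with maximal absolute determinant. By Cramer's rule, every element of the set is a combination of the basis vectors with coefficients in $[-1,1]$. Let $L_2,\dots,L_l\in S$ include the subspaces that supply this basis. Then
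\[
|Q_LPz|\le\sum_{i=2}^l|Q_{L_i}Pz|\qquad(L\in S,\ z\in\R^d).
\]
Also $z-Pz=\langle z,e\rangle e+Q_{L_1}z$, so $|Q_L(z-Pz)|\le4\kappa|z|+|Q_{L_1}z|$ for $L\in S$. Combining the two bounds gives
\[
|Q_Lz|\le\sum_{i=2}^l|Q_{L_i}z|+l\big(4\kappa|z|+|Q_{L_1}z|\big).
\]
By Cauchy--Schwarz, $|Q_Lz|^2\le(l-1+17l^2)\langle\Gamma z,z\rangle$. Hence $L\in[T]_t$.

(iii) Let $V=L_1+\dots+L_l$. The matrix $\Gamma$ is positive definite, preserves $V$, and equals $(l+t\sigma^2)I$ on $V^\perp$. Let $J$ equal $(18l^2\Gamma)^{1/2}$ on $V$ and $I$ on $V^\perp$. Put $u_x=\sigma^{-1}(Jx_1,Jx_2)$. Since $J^2\preceq18l^2\Gamma$, equation~\eqref{eq:gamma} gives $|u_x|^2\le\Lambda t$.

Let $L\in[T]_t$ and $z=z'+z''$ with $z'\in V$ and $z''\perp V$. Then
\[
|Q_Lz|\le|Jz'|+|Jz''|\le\sqrt2\,|Jz|.
\]
Thus $B_L=I-J^{-1}Q_LJ^{-1}$ has norm at most $1$. It vanishes on $(V+L)^\perp$, so its rank is at most $l^2+l$. The matrix $A_L=B_L\oplus B_L$ has the required properties. \qed

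\section{Proof of Lemma~\ref{lm:perceptron}}

Given $T$, put $\beta_L=(1,A_L)$ for $L\in[T]_t$. With the Frobenius inner product on matrices, $|\beta_L|\le C$. We decode a word as follows. Suppose that its first $l$ letters form a tuple $T$ and that all its other nonblank letters lie in $[T]_t$. Let $v$ be the signed sum of the vectors $\beta_L$ over these other letters, and put
\[
H=\{L\in[T]_t:\langle v,\beta_L\rangle>0\}.
\]
For all other words, put $H=\emptyset$.

If $S\cap N_t(x)=\emptyset$, the blank word works. Otherwise, apply Lemma~\ref{lm:closure}(ii) to $S\cap N_t(x)$ to obtain $T$. The vector $\alpha=(a+\eta/2-|u_x|^2,\ u_xu_x^{\top})$ has norm at most $Ct$, and $\langle\alpha,\beta_L\rangle=a+\eta/2-q_x(L)$ on $[T]_t$.

Give $L\in S\cap[T]_t$ the label $y_L=1$ if $q_x(L)\le a$, and $y_L=-1$ if $q_x(L)>a+\eta$. Then $y_L\langle\alpha,\beta_L\rangle\ge\eta/2$ for every labeled $L$. Start with $v=0$. While some labeled $L$ has $y_L\langle v,\beta_L\rangle\le0$, add $y_L\beta_L$ to $v$. After $h$ steps, $\langle\alpha,v\rangle\ge h\eta/2$ and $|v|^2\le Ch$. So the process stops after at most $Ct^2/\eta^2$ steps, with all labels matched. The required word consists of $T$, the signed subspaces that were added, and blanks. Its subspaces lie in $N_{\Lambda t}(x)$ by Lemma~\ref{lm:closure}(i). \qed

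\section{Proof of Lemma~\ref{lm:sample}}

We may assume $M\ge2s$, since otherwise the bound is trivial. Represent a word by an \emph{index word} $I$, whose letters are blanks or signed elements of $\{1,\dots,M\}$. Let $|I|$ be the number of distinct indices in $I$. Each letter is a blank, a repeated index or a new index, so
\begin{equation}\label{eq:words}
\sum_Ip^{|I|}\le(1+2s+2Mp)^s\le\big(3(s+Mp)\big)^s=:A.
\end{equation}
The draws named by $I$ all lie in $\Omega$ with probability at most $p^{|I|}$. Given these draws, the set of the word is fixed. If its measure exceeds $v$, the other draws all avoid it with probability at most $e^{-vM/2}$. Hence $\Pb(\mu(\EE)>v)\le\min\{1,Ae^{-vM/2}\}$. Integrating over $v$ gives $\E\mu(\EE)\le2(1+\log A)/M$. \qed

\section{Proof of Lemma~\ref{lm:local}}

We use the coordinates of Lemma~\ref{lm:closure}(iii).

(i) Put $\theta=1/(\Lambda t)$ and $\beta=2(1+\theta)$. Let $\mathcal H$ be the Hilbert space of functions on $\R^{2d}$ with reproducing kernel $K_u(u')=e^{\beta\langle u,u'\rangle}$. In any orthonormal coordinates, its norm is $\|\sum c_\alpha u^\alpha\|^2=\sum c_\alpha^2\,\alpha!\,\beta^{-|\alpha|}$. Let $\zeta_L(u)=e^{\langle A_Lu,u\rangle}$. Taking the product over the eigenvalues $a$ of $A_L$,
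\[
\|\zeta_L\|^2=\prod_a\sum_{j\ge0}\binom{2j}{j}\Big(\frac a\beta\Big)^{2j}
=\prod_a\Big(1-\frac{a^2}{(1+\theta)^2}\Big)^{-1/2}\le(1+1/\theta)^{l(l+1)}.
\]
With $\xi(u)=e^{-|u|^2}K_u$, we have $F_x(L)=\langle\xi(u_x),\zeta_L\rangle$ and
\[
\langle\xi(u),\xi(u')\rangle=e^{\theta|u|^2}e^{\theta|u'|^2}e^{-(1+\theta)|u-u'|^2}.
\]
So $\xi(u)$ is $e^{\theta|u|^2}$ times a unit vector that is a $2$-Lipschitz function of $u$. On the ball $|u|^2\le1/\theta$, the map $\xi$ is therefore bounded and Lipschitz with absolute constants.

Now $Z(F_x1_H)=\langle\xi(u_x),Y\rangle$, where $Y=n^{-1/2}\sum_{i:E_i\in H}g_i\zeta_{E_i}$. The positive eigenvalues $\lambda_i$ of the covariance of $Y$ satisfy $\sum_i\lambda_i\le Ct^{l(l+1)}\mu(H)$. Let $Y_0$ be a standard Gaussian vector on the finite-dimensional support of $Y$. Sudakov--Fernique comparison with a linear process on the ball gives
\[
\E\sup_{|u|^2\le1/\theta}|\langle\xi(u),Y_0\rangle|\le C\sqrt{dt}.
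\]
Let $\mathcal K$ be the set of $y$ with $|\langle\xi(u),y\rangle|\le\epsilon$ throughout the ball. By Markov's inequality, $\Pb(sY_0\in\mathcal K)\ge1/2$ for $s=c\epsilon/\sqrt{dt}$.

Let $Y'$ be obtained from $Y$ by replacing each $\lambda_i$ with $\min\{\lambda_i,s^2\}$. Anderson's inequality gives $\Pb(Y'\in\mathcal K)\ge1/2$. The ratio of the density of $Y$ to that of $Y'$ is everywhere at least
\[
\prod_{\lambda_i>s^2}\frac{s}{\sqrt{\lambda_i}}\ge\exp\Big(-\sum_i\frac{\lambda_i}{2s^2}\Big).
\]
Hence the cost of $\{Y\in\mathcal K\}$ is at most $\log2+\sum_i\lambda_i/(2s^2)$, which proves (i).

(ii) Write $q_x(L)=\langle\alpha_x,\beta_L\rangle$ with $\alpha_x=(|u_x|^2,-u_xu_x^{\top})$ and $\beta_L=(1,A_L)$. Then $|\alpha_x|\le Ct$ and $|\beta_L|\le C$. The increments of $Z(\phi(q_x)1_H)$ have variances no larger than those of $\langle\alpha_x,Y\rangle$, where now $Y=n^{-1/2}\sum_{i:E_i\in H}g_i\beta_{E_i}$. Moreover, $\E|Y|\le C\sqrt{\mu(H)}$, and each $Z(\phi(q_x)1_H)$ has variance at most $\mu(H)$. Sudakov--Fernique comparison gives
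\[
\E\sup_x|Z(\phi(q_x)1_H)|\le Ct\sqrt{\mu(H)}.
\]
By Gaussian concentration, the condition in (ii) fails with probability at most $e^{-\lambda^2/2}\le1/2$. Its cost is at most twice this bound. \qed

\section{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

By continuity, it suffices to treat a finite set $\XX$ of queries, with constants independent of $\XX$.

Put $b=2(l^2+2l+4)$. The \emph{type} of $x$ is the largest integer $r\ge2$ with $\mu(N_r(x))\ge r^b/m$. If there is no such integer, the type is $1$. By maximality, a query of type $r$ satisfies
\begin{equation}\label{eq:growth}
\mu(N_v(x))\le(2v)^b/m\qquad\text{for all real }v\ge r.
\end{equation}

Take two independent infinite sequences of independent draws from $\mu$. Let $S_M$ and $S'_M$ be the sets of their first $M$ terms. Below, $\E$ refers to these samples, and costs refer to $g$ with the samples fixed. All choices are made by fixed rules, and they are measurable because $\XX$ and $\supp\mu$ are finite. We impose countably many symmetric convex conditions on $g$, which depend on the samples.

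\subsection*{Step 1: the captured part}

We define a set $U(x)$ for each query. For type $1$, put $U(x)=\emptyset$. Fix a type $r\ge2$ that occurs, so that $r^b\le m$, and put
\[
M_*=\lceil mr^{1-b}\rceil\le2mr^{1-b},\qquad M'=\lceil mr^{-b/2}\rceil\le2mr^{-b/2}.
\]
Let $x$ have type $r$. If $S_{M_*}$ misses $N_r(x)$, put $U(x)=\emptyset$. This happens with probability at most $e^{-r}$. Otherwise, Lemma~\ref{lm:closure}(ii) gives a tuple $T$ from $S_{rm}\cap N_r(x)$, with first member in $S_{M_*}$, such that
\[
S_{rm}\cap N_r(x)\subset[T]_r.
\]
As $x$ varies, at most $M_*(rm)^{l-1}\le2m^lr^{l-b}$ tuples $T$ arise.

For each of these tuples, $[T]_r\subset N_{\Lambda r}(x)$ for every $x$ that gives rise to it. Apply Lemma~\ref{lm:closure}(ii), with $t=\Lambda r$, to the set formed by the first member of $T$ and $S'_{M'}\cap[T]_r$. We obtain a tuple $T'\subset[T]_r$, with the same first member as $T$, such that
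\[
S'_{M'}\cap[T]_r\subset[T']_{\Lambda r}.
\]
We choose $T'$ as a function of $r$, $T$ and the second sample only. Put
\[
U(x)=[T']_{\Lambda r}\cup[T]_r.
\]
Impose the condition of Lemma~\ref{lm:local}(i), with $\epsilon=m^{-1/2}$, on each set $[T']_{\Lambda r}$ (with tuple $T'$ and $t=\Lambda r$) and on each set $[T]_r\setminus[T']_{\Lambda r}$ (with tuple $T$ and $t=r$). These conditions imply
\begin{equation}\label{eq:captured}
|Z(F_x1_{U(x)})|\le2m^{-1/2}.
\end{equation}

We bound their cost. There are at most $4m^lr^{l-b}$ conditions. There are at most $M_*(M'+1)^{l-1}$ distinct tuples $T'$, and each has $\mu([T']_{\Lambda r})\le Cr^b/m$ by Lemma~\ref{lm:closure}(i) and~\eqref{eq:growth}. Condition on the first sample and apply Lemma~\ref{lm:sample} to the second, with $\Omega=[T]_r$ and with a blank standing for the first member of $T$. It shows that each $[T]_r\setminus[T']_{\Lambda r}$ has expected measure at most $C\log(er)/M'$. Since $l\ge2$, the expected sum of the measures of all the sets is at most
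\[
Cm^{l-1}r^{1-(l-1)b/2}+Cm^{l-1}r^{l+1-b/2}\le Cm^{l-1}r^{l+1-b/2}.
\]
The expected sum of the costs for type $r$ is therefore at most
\[
Cdm^lr^{l^2+2l+2-b/2}=Cdm^lr^{-2}.
\]
Summing over $r$ gives $Cdm^l$. If $m=1$, every query has type $1$ and this step costs nothing.

We also claim that, for $x$ of any type $r\ge1$ and any integer $j\ge1$,
\begin{equation}\label{eq:missed}
\E\mu\big(N_{j+1}(x)\setminus U(x)\big)\le\frac{Cj^{b+1}\log(er)}{rm}.
\end{equation}
For $j\ge r$ this follows from~\eqref{eq:growth}. For $j<r$ we have $N_{j+1}(x)\subset N_r(x)$. The event that $S_{M_*}$ misses $N_r(x)$ contributes at most $e^{-r}(2r)^b/m\le C/(rm)$. For the rest, apply Lemma~\ref{lm:sample} to $S_{rm}$ with $\Omega=N_r(x)$. Here a tuple $T$ is mapped to $N_r(x)\setminus[T]_r$, and the blank word, used on the former event, is mapped to $\emptyset$.

\subsection*{Step 2: decomposing the rest}

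For $j\ge1$, put
\[
\phi_j(q)=e^{j-1}\int_{j-1}^je^{-s}1_{\{s>q\}}\,ds.
\]
This function is $1$-Lipschitz, takes values in $[0,1]$ and vanishes for $q\ge j$. Moreover, $e^{-q}=\sum_je^{1-j}\phi_j(q)$ for $q\ge0$.

Fix $x$ of type $r$ and fix $j\geq 1$. Put
\[
M_h=4^hrm,\qquad a_h=j+\frac1{h+1},\qquad w=w(r,j,h)=jh\log(er).
\]
For each $h\ge1$, apply Lemma~\ref{lm:perceptron} with $t=j+1$, $a=a_h$, $\eta=a_{h-1}-a_h$ and $S=S_{M_h}$. This gives a word of length at most $Cj^2h^4$ and a set $H_h$. The error set
\[
\EE_h=\big(N_{a_h}(x)\setminus H_h\big)\cup\big(H_h\setminus N_{a_{h-1}}(x)\big)
\]
is disjoint from $S_{M_h}$. Apply Lemma~\ref{lm:sample} with $\Omega=N_{\Lambda(j+1)}(x)$, whose measure is at most $C(r+j)^b/m$. The logarithm in that lemma is at most $Cw$, so $\E\mu(\EE_h)\le Cw^5/M_h$.

Define
\[
B_{j,h}(x)=H_h\setminus\big(U(x)\cup H_1\cup\dots\cup H_{h-1}\big).
\]
Then $B_{j,1}(x)\subset\EE_1\cup(N_{j+1}(x)\setminus U(x))$, and $B_{j,h}(x)\subset\EE_h\cup\EE_{h-1}$ for $h\ge2$. With~\eqref{eq:missed}, this gives
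\begin{equation}\label{eq:mass}
\E\mu(B_{j,h}(x))\le\frac{Cw^{b+1}}{4^hrm}.
\end{equation}
Almost surely every atom of $\mu$ appears in the first sample. In that case the sets $H_h$ cover $N_j(x)\cap\supp\mu$, and on $\supp\mu$ we have
\begin{equation}\label{eq:decomp}
F_x=F_x1_{U(x)}+\sum_{j,h\ge1}e^{1-j}\phi_j(q_x)1_{B_{j,h}(x)}.
\end{equation}

\subsection*{Step 3: counting the pieces}

Fix $r,j,h$. If $B_{j,h}(x)\ne\emptyset$, then the first $l$ letters of the $h$th word form a tuple $\tilde T\subset N_{j+1}(x)$ with $B_{j,h}(x)\subset[\tilde T]_{j+1}$. Let $\mathcal P$ be the set of pairs $(\tilde T,B_{j,h}(x))$ that arise from queries of type $r$.

Given the samples, such a pair is determined by one word. It is the concatenation of the tuple $T$ of Step~1 (blanks if there is none) with the first $h$ words of Step~2. Its length $s$ depends only on $j$ and $h$, and $s\le Cw^5$. Its subspaces lie in $S_{M_h}\cap N_v(x)$, where $v=\Lambda(r+j)$. By Lemma~\ref{lm:closure} and~\eqref{eq:growth}, they all lie in a set $[T^*]_v$, where $T^*$ is a tuple from $S_{M_h}$ and
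\[
\mu([T^*]_v)\le p:=(2\Lambda v)^b/m.
\]

There are $M_h^l$ choices for the indices of $T^*$. Fix them and condition on the corresponding draws. If $\mu([T^*]_v)\le p$, then the other draws fall in $[T^*]_v$ independently, each with probability at most $p$. Counting as in~\eqref{eq:words}, with the indices of $T^*$ treated as already used, we get
\[
\E|\mathcal P|\le M_h^l\big(3(l+s+M_hp)\big)^s\le m^l\exp(C_0w^6).
\]
Here $C_0$ depends only on $l$, because $M_hp=4^hr(2\Lambda v)^b$ does not involve $m$.

For each pair in $\mathcal P$, impose the condition of Lemma~\ref{lm:local}(ii) with $\phi=\phi_j$, $t=j+1$ and $\lambda^2=2(C_0+6)w^6$. Since $w\ge\max\{j,h,\log r\}$, the expected sum of their costs is at most
\[
2m^le^{-6w}\le2m^le^{-2j-2h}r^{-2}.
\]
Summing over $r,j,h$ gives at most $Cm^l$.

\subsection*{Step 4: averaging}

By~\eqref{eq:captured} and~\eqref{eq:decomp}, all the conditions together imply $|Z(F_x)|\le y_x$ for every $x\in\XX$, where
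\[
y_x=2m^{-1/2}+C\sum_{j,h\ge1}e^{-j}w^3\sqrt{\mu(B_{j,h}(x))}.
\]
If $x$ has type $r$, then~\eqref{eq:mass} gives
\[
\E y_x\le2m^{-1/2}+\frac{C}{\sqrt{rm}}\sum_{j,h\ge1}e^{-j}2^{-h}\big(jh\log(er)\big)^{b+4}\le Cm^{-1/2},
\]
with a constant independent of $r$.

For $y\in(0,\infty)^{\XX}$, let
\[
\Phi(y)=\cost\{|Z(F_x)|\le y_x\text{ for all }x\in\XX\}.
\]
This function does not depend on the samples. It is finite and nonincreasing in each coordinate, and it is convex by Pr\'ekopa's inequality. By Royen's inequality, its value at the random vector $y$ above is at most the sum of the costs in Steps~1 and~3. Jensen's inequality now gives
\[
\cost\Big\{\max_{x\in\XX}|Z(F_x)|\le Cm^{-1/2}\Big\}\le\Phi(\E y)\le\E\Phi(y)\le Cdm^l.
\]
For $m=1$ only Step~3 contributes, and the bound is $C$. \qed

\end{document}
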